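# Two Sensors Are Optimal for Learning the Response of Nonlinear Non-Autonomous Systems from Noisy One-Step Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithms, how many noisy one-step experiments are needed to learn the solution operator of a nonlinear control system. The vector field has Hölder smoothness $s\ge3$ in $d$ state and input variables. The error is measured uniformly over initial conditions and over a ball of $C^r$ input signals. Let $\alpha=1/\max(r,1)$. With one sensor per step, so that the training inputs are constant, the minimax error from $N$ experiments has order $N^{-s/(2s+d+1+\alpha)}$. With two sensors, so that the training inputs are ramps, it has order $N^{-s/(2s+d+\alpha)}$. Neither more sensors nor arbitrary waveforms improve the second exponent. For $r\le1$, both exponents remain optimal when the experiments are chosen adaptively. The upper bound comes from a data-driven scheme that treats ramp responses as X-ray data and inverts them by filtered backprojection.

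## 1. Introduction

Control and optimization require a system's response to many different input signals. When the governing equations are unknown, one can learn a surrogate from short experiments. An optimizer may then apply any admissible signal to the surrogate, so it should be accurate for all of them at once.

One line of work learns the *local solution operator*, which maps a state, a few sensor values of the input, and a step size to the next state. Qin et al. (2021) describe the input by local polynomials. Lin, Moya and Zhang (2022) use a DeepONet trained on random step sizes. They report accurate predictions with one sensor on three control tasks, and use two sensors in a power engineering task. Their error bounds take the accuracy of the network as given. This leaves open how much data is needed, and whether the number of sensors affects the answer.

A second line of work studies statistical limits. For an autonomous $s$-smooth vector field in dimension $d$, Schötz (2024) and Schötz and Siebel (2024) obtain the rate $N^{-s/(2s+d+2)}$. Related reconstruction and identifiability results appear in Henneuse (2025) and Pan and Bölcskei (2026). A constant input can be regarded as an extra state, so this rate is the natural benchmark here. Sontag (2006) and Sontag, Wang and Megretski (2009) show that step inputs can fail to identify partially observed systems, while ramps or pulses succeed. In our setting constant inputs do identify the system, and the question is their cost.

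*Operator learning* over general Lipschitz or differentiable classes does not admit algebraic rates (Kovachki, Lanthaler and Mhaskar, 2024). Holomorphy is one way around this (see Hoang, Wang and Zech, 2026). Brugiapaglia, Franco and Nelsen (2026) ask for practically relevant operator classes with algebraic minimax sample complexity.

We pursue two objectives.

1. *Sample complexity:* find the minimax error for the solution operator of a nonlinear control system.
2. *Number of sensors:* find the simplest training inputs that attain it.

Our contributions are as follows.

1. We prove that the minimax error is $N^{-\gamma}$ up to logarithms, with the following exponents $\gamma$ (Theorem 4.3).

   | Test inputs | One sensor | Two or more sensors, or arbitrary waveforms |
   |---|---|---|
   | Lipschitz or rougher | $s/(2s+d+2)$ | $s/(2s+d+1)$ |
   | $C^r$, $r>1$ | $s/(2s+d+1+1/r)$ | $s/(2s+d+1/r)$ |

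2. We construct a scheme that attains these rates with experiments fixed in advance. It needs no stability, controllability or control-affine structure, and it allows equilibria. Three of the four rates are faster than the benchmark.
3. We prove lower bounds for all learning methods, including neural operators. In the first row they also hold for adaptive experiments.

The reason for the threshold is geometric. With constant inputs, one training curve passes through each point of state–input space, and recovering the vector field costs one derivative. Ramps supply a cone of curves through each point, and the cost drops to half a derivative. This half derivative is familiar from velocity averaging (Golse et al., 1988) and from X-ray transforms over curves (Frigyik, Stefanov and Uhlmann, 2008). Here the curves are unknown, have finite smoothness and may come to rest, so we prove the version we need. We also use the classical statistical device of correcting a preliminary estimate on fresh data.

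Section 2 formulates the problem and builds the preliminary estimate. Section 3 presents the scheme and its error bound. Section 4 proves the lower bound. Section 5 discusses the result, and Section 6 concludes.

## 2. Problem Formulation

Consider the system
$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=x_0,\qquad t\in[0,T],$$
with $x\in\mathbb R^n$, $u\in\mathbb R^p$ and $n,p\ge1$. Put $d=n+p$ and $z=(x,u)$. The solution operator is $\mathcal F_f(x_0,u)(t)=x(t)$.

*Assumptions.* Fix $s\ge3$, $r\ge0$ and $L\ge2$. The $C^s$ norm is the maximum of the sup norms of the derivatives of order below $s$ and the Hölder seminorm of the highest of them. For integer $s$ this seminorm is the Lipschitz constant. The unknown field and the test inputs belong to
$$\mathcal C=\{f:\|f\|_{C^s(\mathbb R^d)}\le L\},\qquad \mathcal V_r=\{u:\|u\|_{C^r[0,T]}\le L\}.$$
For $r=0$, we let $\mathcal V_0$ contain all measurable inputs bounded by $L$. The loss is
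$$\|\hat{\mathcal F}-\mathcal F_f\|_r=\sup_{|x_0|\le L,\ u\in\mathcal V_r,\ t\le T}|\hat{\mathcal F}(x_0,u)(t)-\mathcal F_f(x_0,u)(t)|.$$
We call the true curves $(x(t),u(t))$ in this supremum *test curves*.

*Training data.* An experiment consists of an initial state $x_i$, an input $u_i(\cdot)$ and a step size $h_i\le T$. It returns
$$Y_i=\mathcal F_f(x_i,u_i)(h_i)+\varepsilon_i .$$
The noise coordinates are independent centered Gaussians with a fixed positive variance. With $m$ *sensors*, $u_i$ is a polynomial of degree less than $m$, that is, the interpolant of $m$ sensor values. The case $m=\infty$ allows every bounded measurable input.

*Minimax error.* Define
$$R_N(m)=\inf\ \sup_{f\in\mathcal C}\ \mathbb E\|\hat{\mathcal F}-\mathcal F_f\|_r .$$
The infimum is over all estimators and all designs of $N$ experiments with $m$ sensors. The design may be random, but is chosen before any response is seen. Define $R_N^{\rm ad}(m)$ in the same way, allowing each experiment to depend on earlier responses. Set
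$$\alpha=\frac1{\max(r,1)},\qquad D=\begin{cases}d+\alpha+1,&m=1,\\ d+\alpha,&2\le m\le\infty.\end{cases}$$
Constants $c,C>0$ depend only on $n,p,s,r,L,T$ and the noise variance. We take $N$ sufficiently large throughout.

*Kernels.* Fix an even $\kappa\in C_c^\infty(-2,2)$ with $0\le\kappa\le1$ and $\kappa=1$ on $[-1,1]$. Let $K$ have Fourier transform $\kappa(|\xi|)\kappa(|\eta|)$, where $(\xi,\eta)$ is dual to $(x,u)$. Write $\langle z\rangle=(1+|z|^2)^{1/2}$ and $k(z)=\langle z\rangle^{-d-1}$. Put
$$K_{\delta,\rho}(x,u)=\delta^{-n}\rho^{-p}K(x/\delta,u/\rho),\qquad K_\delta=K_{\delta,\delta},$$
and define $k_{\delta,\rho}$ likewise.

Fix also $\beta\in C_c^\infty(\mathbb R^d)$ such that
$$\mathcal I_\delta g=\sum_{a\in\delta\mathbb Z^d}g(a)\,\beta((\cdot-a)/\delta)$$
reproduces polynomials of degree less than $s$. Gluing local Lagrange interpolants with a partition of unity gives such a $\beta$. By Taylor's formula,
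$$\|K_\delta*g-g\|_\infty+\|\mathcal I_\delta g-g\|_\infty\le C\delta^s\|g\|_{C^s}.\tag{1}$$

### 2.1. Learning Averages of the Vector Field

Let $Q_j=[-jA,jA]^d$ with $A=8L(1+T)$. All test curves lie in $Q_{1/2}$. Choose an integer $j_*$ with $(5/3)^{j_*}\ge4d+12$, and put $Q=Q_{j_*+3}$.

*Blocks.* Let $0<\ell\le T$ and $0\le\ell\omega\le4L$. A *block of type* $(\ell,\omega)$ is a set of independent experiments generated as follows. Draw independently and uniformly a point $z=(x,u)\in Q$, a vector $w$ in the unit ball of $\mathbb R^p$, and $h\in(0,\ell)$. Start at $x$ and apply the input $u+t\omega w$ for time $h$. Denote the noiseless terminal state by $\Phi_f(z,w,h)$. Such an experiment moves $z$ by at most $A/2$. We call blocks of type $(T,0)$ *constant blocks*.

We write $dw$ for the uniform probability measure on the unit ball. Given a smooth $b\in\mathcal C$ and a smooth scalar function $F(z,w)$, set
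$$X=b(z)\cdot\nabla_x+\omega w\cdot\nabla_u,\qquad \bar F=\int F\,dw,\qquad [F]_q=\ell^{-1}\|F\|_q+\|XF\|_q .$$
The norms are those of $L^q(dz\,dw)$. When estimating $f$ on $Q_j$, we use a smooth cutoff $\zeta$ that equals one on $Q_{j+1/4}$ and is supported in $Q_{j+1/2}$.

**Lemma 2.1.** *Let $Q_{j+1}\subset Q$, and fix a smooth $b\in\mathcal C$. Suppose $g=f-b$ satisfies $\sup_{Q_{j+1}}|g|\le E\le1$. From $b$ and a block one can compute a statistic $S[F]$, linear in $F$, with*
$$\Big|\mathbb ES[F]-\int\bar F\zeta g\,dz\Big|\le CE^{2-1/s}\|F\|_1.\tag{2}$$
*For distinct blocks of sizes $N_i$ and $t\ge1$, with probability at least $1-e^{-t}$ the sum $\sum_iS_i[F_i]$ differs from its mean by at most*
$$C\Big(t\sum_i\frac{[F_i]_2^2}{N_i}\Big)^{1/2}+Ct\max_i\frac{[F_i]_\infty}{N_i}.\tag{3}$$

*Proof.* Put $G=\Phi_f-\Phi_b$ and $J=D_x\Phi_b$. Both $J$ and $J^{-1}$ are bounded. The semigroup property gives
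$$\partial_h\Phi_f=(f\cdot\nabla_x+\omega w\cdot\nabla_u)\Phi_f,$$
and the same for $b$. Subtract the two equations, and separately differentiate the second in $x$. This gives
$$(\partial_h-X)G=Jg+(D_xG)g,\qquad(\partial_h-X)J=J\,D_xb.$$
Consequently,
$$g=(\partial_h-X+D_xb)(J^{-1}G)-J^{-1}(D_xG)g.\tag{4}$$
Interpolation between $L^\infty$ and $C^s$ gives $|Dg|\le CE^{1-1/s}$ on $Q_{j+1}$. Apply Gronwall's inequality to the system and to its variational equation. For $z\in Q_{j+1/2}$ we get $|G|\le CE$ and $|D_xG|\le CE^{1-1/s}$. The last term of (4) is therefore $O(E^{2-1/s})$ there.

Fix $\phi\in C_c^\infty(1/3,2/3)$ with integral one. Put $\tilde F=\zeta F$ and define the matrix weight
$$W=|Q|\Big\{-\ell^{-1}\phi'(h/\ell)\tilde F+\phi(h/\ell)\big(X\tilde F+\tilde F\operatorname{div}_xb+\tilde F D_xb\big)\Big\}J^{-1}.$$
Let $S[F]$ be the block average of $W(Y-\Phi_b)$. Multiplying (4) by $\ell^{-1}\phi(h/\ell)\tilde F$ and integrating by parts in $(z,h)$ proves (2).

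Since $|X\zeta|\le C/\ell$, we have $\mathbb E|W|^2\le C[F]_2^2$ and $|W|\le C[F]_\infty$. The residual $Y-\Phi_b$ is a bounded vector plus independent Gaussian noise. Bernstein's inequality, in its moment form, gives (3). ∎

### 2.2. A Preliminary Estimate

**Lemma 2.2.** *Let $\theta=(\log N/N)^{1/(2s+d+2)}$. From $j_*+1$ constant blocks of size at least $cN$, one can compute a smooth $b\in\mathcal C$ such that $\sup_{Q_2}|f-b|\le C\theta^s$ with probability at least $1-C/N$.*

*Proof.* By mollification, $\mathcal C$ has a countable set of smooth elements that is dense in the sup norm on $Q$. After each stage below, we replace the estimate by an element of this set that is closest, to within $1/N$, on the current cube. This at most doubles the error and adds $1/N$.

Start on $Q_{j_*+2}$ with $\theta_0=N^{-1/(4d+12)}$. At each point $a$ of the $\theta_0$-grid where $\zeta=1$, average
$$2T|Q|\,\theta_0^{-2}\,\mathbf 1_{h\le\theta_0}\,\zeta(z)K_{\theta_0}(z-a)(Y-x)$$
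over the first block. Since $\Phi_f-x=hf(z)+O(h^2)$, the mean is $f(a)+O(\theta_0)$. With probability at least $1-1/N$, all deviations are at most $C\theta_0^{-d-2}\sqrt{\log N/N}\le\theta_0$. Applying $\mathcal I_{\theta_0}$ gives an estimate with error $C\theta_0$.

Next suppose $b$ has error $E$ on $Q_{j+1}$. On a fresh block, estimate $g(a)$ by $S[K_\theta(\cdot-a)]$ at the points of the $\theta$-grid in $Q_{j+1/4}$. Interpolate and add the result to $b$. Here $\|F\|_1\le C$, $[F]_2^2\le C\theta^{-d-2}$ and $[F]_\infty\le C\theta^{-d-1}$. By (1)–(3) with $t=C\log N$, the new error on $Q_j$ is at most $C(\theta^s+E^{5/3})$. After $j_*$ such steps it is at most $C\theta^s$ on $Q_2$. ∎

## 3. Data-Driven Backprojection Scheme

By Lemma 2.1, we can estimate $\int\psi g$ using any $F$ with $\bar F=\psi$, and the noise is governed by $XF$. With ramps, we can choose $F$ to vary slowly along every training curve.

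### 3.1. Backprojection Along Ramps

We first work in rescaled variables. Let $\Sigma=\{|\xi|\le2,\ 1/2\le|\eta|\le2\}$.

**Lemma 3.1.** *There is $c_0>0$ with the following property. Let $\Lambda\ge1$, and let $B:\mathbb R^d\to\mathbb R^n$ be smooth with $|D^jB|\le c_0\Lambda^{-j}$ for $j=1,2,3$. Put $Z=B\cdot\nabla_x+w\cdot\nabla_u$. There is a linear map $\psi\mapsto F$, defined on real Schwartz functions with Fourier support in $\Sigma$, such that for $1\le q\le\infty$*
$$\|F\|_q+\Lambda\|ZF\|_q\le C\Lambda\|\psi\|_q,\tag{5}$$
$$\|F\|_2+\Lambda\|ZF\|_2\le C\Lambda^{1/2}\|\psi\|_2,\tag{6}$$
$$\|\bar F-\psi\|_{L^q(\{|B|\le1/8\})}\le C\Lambda^{-1/2}\|\psi\|_q.\tag{7}$$

*Proof.* **Step 1: construction.** Take an even $\chi_1\in C_c^\infty(-1,1)$ equal to one on $[-1/2,1/2]$. The function $\hat\chi_1(|\eta|)$ is Schwartz on $\mathbb R^p$. It has the entire extension $\hat\chi_1(\sqrt{\eta\cdot\eta})$, and $|\operatorname{Im}\sqrt{\eta\cdot\eta}|\le|\operatorname{Im}\eta|$. By the Paley–Wiener theorem, there is a real smooth $\chi$, compactly supported in $|w|<1$, with
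$$\int\chi(w)e^{iw\cdot\eta}\,dw=\hat\chi_1(|\eta|).$$
Define $\nu$ by $\hat\nu=|\eta|\hat\psi/(2\pi)$, and put $\nu^*=k*|\nu|$. The multiplier is smooth near $\Sigma$, so $\|\nu\|_q+\|\nu^*\|_q\le C\|\psi\|_q$.

Let $\varphi_t^w(z)=(y(t,z,w),u+tw)$ be the flow of $Z$, and set
$$F(z,w)=\chi(w)\int\kappa(t/\Lambda)\,\nu(\varphi_t^wz)\,dt.$$
The function $\Lambda ZF$ is given by the same formula with $-\kappa'$ in place of $\kappa$.

**Step 2: the flow.** For $|t|\le4\Lambda$, the variational equations and Gronwall's inequality give
$$|D_z\varphi_t^w-I|\le Cc_0,\qquad|D_w^jy|\le Cc_0t^2/\Lambda\quad(j=1,2,3).\tag{8}$$
Indeed, the forcing term in the equation for $D_w^jy$ is $O(c_0|t|^j/\Lambda^j)$. Liouville's formula then bounds $\det D_z\varphi_t^w$ in $C^2$ as a function of $w$. If $|B(z)|\le1$, we also have
$$|y-x-tB(z)|\le Ct^2/\Lambda.\tag{9}$$

For $\vartheta\in[0,1]$, put
$$\varphi^\vartheta(z)=\vartheta\varphi_t^w(z)+(1-\vartheta)\big(z+t(B(z),w)\big).$$
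For small $c_0$, its $z$-derivative is within $1/2$ of the identity. It is thus a diffeomorphism of $\mathbb R^d$, and composition with it is uniformly bounded on $L^q$. The case $\vartheta=1$ proves (5).

**Step 3: cancellation.** Let $H(w)$ be $C^2$ and compactly supported in $|w|<1$. We claim that for $|t|\le4\Lambda$,
$$\Big|\int H(w)\,\nu(\varphi^\vartheta z)\,dw\Big|\le C\langle t\rangle^{-2}\|H\|_{C^2}\int\nu^*(\varphi^\vartheta z)\,dw.\tag{10}$$
The same bound holds with $\nabla_x\nu$ in place of $\nu$ on the left.

Write $\nu$ as a Fourier integral. Insert a smooth cutoff equal to one on $\Sigma$ and supported in $\{|\xi|\le3,\ 1/4\le|\eta|\le3\}$. The phase $(\xi,\eta)\cdot\varphi^\vartheta z$ has $w$-gradient $tP$, where
$$P=\eta+M^\top\xi,\qquad M=\vartheta t^{-1}D_wy.$$
By (8), $\|M\|_{C^2_w}\le1/16$ for small $c_0$. Hence $|P|\ge1/16$ on the support of the cutoff.

For $|t|\ge1$, integrate by parts twice with the operator $(it|P|^2)^{-1}P\cdot\nabla_w$. For $|t|<1$, leave the integral unchanged. In both cases the amplitude has fixed compact support in $(\xi,\eta)$. Its $(\xi,\eta)$-derivatives up to order $d+1$ are $O(\langle t\rangle^{-2}\|H\|_{C^2})$. For fixed $w$, the frequency integral is therefore the value at $\varphi^\vartheta z$ of the convolution of $\nu$ with a kernel bounded by $C\langle t\rangle^{-2}\|H\|_{C^2}\,k$. This proves (10). Replacing $\nu$ by $\nabla_x\nu$ only multiplies the amplitude by $i\xi$.

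**Step 4: the $L^2$ bound.** Expand the square and change variables along the flow:
$$\|F\|_2^2=\int_{|t|\le4\Lambda}\int\nu(z)\int H_{t,z}(w)\,\nu(\varphi_t^wz)\,dw\,dz\,dt,$$
where
$$H_{t,z}(w)=\chi(w)^2\int\kappa(t'/\Lambda)\,\kappa((t'+t)/\Lambda)\det D_z\varphi_{-t'}^w(z)\,dt'.$$
Step 2 gives $\|H_{t,z}\|_{C^2}\le C\Lambda$. By (10) and Cauchy–Schwarz,
$$\|F\|_2^2\le C\Lambda\|\nu\|_2\|\nu^*\|_2\int\langle t\rangle^{-2}dt\le C\Lambda\|\psi\|_2^2.$$
The same argument applies to $\Lambda ZF$. This proves (6).

**Step 5: inversion.** Let $|B(z)|\le1/8$. Consider the average along straight lines,
$$A_t(z)=\int\chi(w)\,\nu\big(z+t(B(z),w)\big)\,dw .$$
For fixed $z$, it is obtained by applying the multiplier $e^{it\xi\cdot B(z)}\hat\chi_1(t|\eta|)$ to $\nu$. Near $\Sigma$, this multiplier and its derivatives decay rapidly in $t$. Hence $|A_t(z)|\le C\langle t\rangle^{-2}\nu^*(z)$ for all $t\in\mathbb R$. On $\Sigma$ we have $|\xi\cdot B(z)|/|\eta|\le1/2$, so
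$$\int_{\mathbb R}e^{it\xi\cdot B(z)}\hat\chi_1(t|\eta|)\,dt=\frac{2\pi}{|\eta|}\,\chi_1\Big(\frac{\xi\cdot B(z)}{|\eta|}\Big)=\frac{2\pi}{|\eta|}.$$
It follows that $\int_{\mathbb R}A_t(z)\,dt=\psi(z)$.

We compare this integral with $\bar F$. By (10) and the bound on $A_t$, the times $|t|>\Lambda^{1/2}$ contribute $O(\Lambda^{-1/2}\|\psi\|_q)$ to each in $L^q$. For $|t|\le\Lambda^{1/2}$, the integrands differ by
$$\int_0^1\!\!\int\chi(w)\,\big(y-x-tB(z)\big)\cdot\nabla_x\nu(\varphi^\vartheta z)\,dw\,d\vartheta .$$
By (8) and (9), the amplitude has $C^2_w$ norm at most $Ct^2/\Lambda$. By (10), the difference has $L^q$ norm at most $C\Lambda^{-1}\|\psi\|_q$. Integrating over $|t|\le\Lambda^{1/2}$ proves (7). ∎

### 3.2. Predicting the System's Response

Let $m\in\{1,2\}$ and put
$$\delta=(\log^4N/N)^{1/(2s+D)},\qquad\lambda=\delta^\alpha .$$
Let $b$ be the estimate of Lemma 2.2 and $g=f-b$. We condition on $b$ and assume that the bound of that lemma holds. We then use Lemma 2.1 with $j=1$ and $E=C\theta^s$. For $s\ge3$ and $d\ge2$,
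$$(2s-1)(2s+d)-(s+1)(2s+d+2)=2s(s-3)+d(s-2)-2\ge0 .$$
Since $D>d$, this gives the first of the bounds
$$E^{2-1/s}\le\delta^{s+1},\qquad E\le\delta,\tag{11}$$
and the second follows from the first.

*Scales.* Let $\sigma$ and $\rho$ range over the numbers $\delta,2\delta,4\delta,\dots$ that do not exceed $4L$. The scale $\sigma$ measures the speed of the state, and $\rho$ is a resolution in the input variable. For each pair $\rho<\sigma$, we use one block of type
$$\ell=c_1\delta/\rho,\qquad\omega=\sigma/\ell,$$
where $c_1\le\min(T,1/16)$ is a small constant. Its statistic is denoted by $S_{\sigma,\rho}$. The statistic of a fresh constant block is denoted by $S_0$.

In the variables $(x/\delta,u/\rho)$, the block $(\sigma,\rho)$ has
$$X=(\Lambda/\ell)Z,\qquad\Lambda=\sigma/\rho,\qquad B=c_1b/\sigma .$$
Moreover $|D^jB|\le c_1L\rho^j/\sigma\le c_0\Lambda^{-j}$ for $j=1,2,3$, if $c_1$ is small. So Lemma 3.1 applies. The cutoff $\zeta_\sigma=\kappa(|b|/\sigma)$ is supported where $|B|\le1/8$, and it satisfies $|X\zeta_\sigma|\le C/\ell$.

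*The statistic.* Let $\mathcal G=\delta\mathbb Z^d\cap Q_{5/4}$. For $a\in\mathcal G$, let $\sigma(a)$ be the smallest scale that is at least $2|b(a)|$. Let $\mu$ be a signed measure on $\mathcal G$ with total variation $\|\mu\|$, and let $\mu_\sigma$ be its restriction to $\{\sigma(a)=\sigma\}$. For $\rho<\sigma$, put
$$\psi_{\sigma,\rho}=(K_{\delta,\rho}-K_{\delta,2\rho})*\mu_\sigma .$$
After rescaling, this function has Fourier support in $\Sigma$. Let $F_{\sigma,\rho}$ be the function given by Lemma 3.1, written in the original variables. The part of $K_\delta*\mu_\sigma$ that the ramps do not reproduce is
$$\begin{aligned}e_\sigma&=K_\delta*\mu_\sigma-\sum_{\rho<\sigma}\zeta_\sigma\bar F_{\sigma,\rho}\\&=(1-\zeta_\sigma)(K_\delta*\mu_\sigma)+\zeta_\sigma(K_{\delta,\sigma}*\mu_\sigma)+\sum_{\rho<\sigma}\zeta_\sigma(\psi_{\sigma,\rho}-\bar F_{\sigma,\rho}).\end{aligned}\tag{12}$$
We define a statistic that is linear in $\mu$:
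$$\mathcal S(\mu)=\begin{cases}S_0[K_\delta*\mu],&m=1,\\[2pt]\displaystyle\sum_\sigma\Big(S_0[K_\delta*e_\sigma]+\sum_{\rho<\sigma}S_{\sigma,\rho}[\zeta_\sigma F_{\sigma,\rho}]\Big),&m=2.\end{cases}$$

> **Algorithm 1 (Data-driven backprojection).**
>
> 1. Divide half of the experiments equally among $j_*+2$ constant blocks. If $m=2$, divide the other half equally among the $O(\log^2N)$ ramp blocks.
> 2. Compute $b$ from all but one of the constant blocks.
> 3. For each $a\in\mathcal G$, compute $\hat g(a)=\mathcal S(\mathbf 1_a)$, where $\mathbf 1_a$ is the unit mass at $a$. Set $\hat g=0$ on the rest of the grid.
> 4. Set $\hat f=b+\mathcal I_\delta\hat g$.
>
> **Return** the operator $\hat{\mathcal F}$ obtained by projecting the values of $\mathcal F_{\hat f}$ onto the ball of radius $L+LT$.

The design does not depend on any response.

### 3.3. Error Bound for the Backprojection Scheme

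Tile $\mathbb R^d$ by grid-aligned boxes $\Pi$ of side $\delta$ in $x$ and side $\sigma$ in $u$. Define
$$\mathcal E_\sigma(\mu)=\frac\sigma\delta\sum_\Pi|\mu_\sigma|(\Pi)^2,\qquad\mathcal E(\mu)=\sum_\sigma\mathcal E_\sigma(\mu).$$
The next lemma shows that this quantity controls the noise.

**Lemma 3.2.** *For every $a\in\mathcal G$, we have $|\mathbb E\hat g(a)-g(a)|\le C\delta^s$. For every $\mu$ and $t\ge1$, with probability at least $1-N^{-t}$,*
$$|\mathcal S(\mu)-\mathbb E\mathcal S(\mu)|\le C\delta^s\sqrt{t\lambda\,\mathcal E(\mu)}+Ct\,\delta^{2s-1}\|\mu\|.\tag{13}$$

*Proof.* **Bias.** For $m=1$, use (1), (2) and (11). For $m=2$, take $\mu=\mathbf 1_a$ and $\sigma=\sigma(a)$. By (5), (7) and (12),
$$\sum_{\rho<\sigma}\|F_{\sigma,\rho}\|_1\le C\sum_{\rho<\sigma}\frac\sigma\rho\le\frac C\delta,\qquad\|e_\sigma\|_1\le C+C\sum_{\rho<\sigma}\Big(\frac\rho\sigma\Big)^{1/2}\le C.$$
By (11), the remainders in (2) add up to $O(\delta^s)$. By (1), replacing $K_\delta*e_\sigma$ by $e_\sigma$ in the pairing with $\zeta g$ costs $O(\delta^s)$. Now (12) gives
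$$\mathbb E\hat g(a)=K_\delta*(\zeta g)(a)+O(\delta^s)=g(a)+O(\delta^s).$$

**A box estimate.** Let $\rho\le\sigma$. By Young's inequality for sequences, $\|k_{\delta,\rho}*|\mu_\sigma|\|_2^2$ is at most $C\delta^{-n}\rho^{-p}$ times the sum of the squared masses of the boxes with sides $\delta$ and $\rho$. Merging boxes increases this sum, and $\rho^{1-p}\le\delta^{1-p}$. Therefore
$$\frac{\sigma\rho}{\delta^2}\,\big\|k_{\delta,\rho}*|\mu_\sigma|\big\|_2^2\le C\delta^{-d}\mathcal E_\sigma(\mu).\tag{14}$$

**Ramp blocks.** By (6) and (14),
$$[\zeta_\sigma F_{\sigma,\rho}]_2^2\le C\frac{\Lambda}{\ell^2}\|\psi_{\sigma,\rho}\|_2^2\le C\frac{\sigma\rho}{\delta^2}\|\psi_{\sigma,\rho}\|_2^2\le C\delta^{-d}\mathcal E_\sigma(\mu).$$
Each block has size at least $cN/\log^2N$, and there are $O(\log N)$ values of $\rho$. So these blocks contribute at most $CN^{-1}\log^3N\,\delta^{-d}\mathcal E(\mu)$ to the sum in (3).

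**The constant block for $m=2$.** Since $|b(z)|\le|b(z')|+L|z-z'|$, Young's inequality gives
$$[K_\delta*e_\sigma]_2\le C\delta^{-1}\big\|(|b|+\delta)e_\sigma\big\|_2 .$$
We bound the right side for each term of (12).

Suppose $\sigma(a)=\sigma$ and $\zeta_\sigma(z)\ne1$. Then $|b(z)|\ge\sigma\ge2|b(a)|$, and so $|b(z)|+\delta\le C|z-a|$. The first term thus contributes at most $C\|k_{\delta,\delta}*|\mu_\sigma|\|_2$.

On the support of $\zeta_\sigma$ we have $|b|+\delta\le3\sigma$. The second term contributes at most $C(\sigma/\delta)\|K_{\delta,\sigma}*\mu_\sigma\|_2$. By (7), each remaining term contributes at most $C(\sigma/\delta)(\rho/\sigma)^{1/2}\|\psi_{\sigma,\rho}\|_2$.

By (14), each of these $O(\log N)$ quantities is at most $C(\delta^{-d}\mathcal E_\sigma(\mu))^{1/2}$. Cauchy–Schwarz in $\sigma$ gives
$$\Big[\sum_\sigma K_\delta*e_\sigma\Big]_2^2\le C\log^3N\,\delta^{-d}\mathcal E(\mu).$$

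**The constant block for $m=1$.** Here $|X(K_\delta*\mu_\sigma)|\le C(\sigma/\delta)\,k_{\delta,\delta}*|\mu_\sigma|$. By (14) with $\rho=\delta$, and since $\sigma\le4L$,
$$[K_\delta*\mu]_2^2\le C\log N\,\delta^{-d-1}\mathcal E(\mu).$$

**Conclusion.** In both cases the sum in (3) is at most
$$CN^{-1}\log^3N\,\delta^{\alpha-D}\mathcal E(\mu)=C\delta^{2s}\lambda\,\mathcal E(\mu)/\log N.$$
By (5) and (7) with $q=\infty$, the function $F$ used on any one block has $[F]_\infty\le C\delta^{-d-1}\|\mu\|$. Apply (3) with $t\log N$ in place of $t$, and use $\log^3N/N\le\delta^{2s+d}$. This gives (13). ∎

A test curve may stay for a long time in one box, but only where the state moves slowly. The following lemma makes this precise. For a test curve $\gamma$, a time interval $I$ and a fixed constant $C_1$, define
$$\bar\mu^{\gamma,I}(\{a\})=\big|\{\tau\in I:|\gamma(\tau)-a|\le C_1\delta\}\big|,\qquad a\in\mathcal G.$$

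**Lemma 3.3.** *If $r>1$ and $|I|\le\lambda$, then $\|\bar\mu^{\gamma,I}\|\le C\lambda$ and $\mathcal E(\bar\mu^{\gamma,I})\le C\lambda$.*

*Proof.* Each time is counted by boundedly many grid points. This gives the first bound. The second follows from the first once we show that $\bar\mu^{\gamma,I}_\sigma(\Pi)\le C\delta/\sigma$ for every box $\Pi$.

Fix a small constant $c$ and then a large constant $C_2$. The claim is immediate if $\sigma\le C_2\delta$, so assume $\sigma>C_2\delta$. Divide $\Pi$ into boundedly many pieces of $u$-diameter at most $c\sigma$. Consider a piece that contains a point $a=(x_a,u_a)\in\mathcal G$ with $\sigma(a)=\sigma$. Then $\sigma/4<|b(a)|\le\sigma/2$, and (11) gives $\sigma/5\le|f(a)|\le\sigma$. All times counted by this piece belong to
$$\mathcal T=\{\tau\in I:|x(\tau)-x_a|\le C\delta,\ |u(\tau)-u_a|\le2c\sigma\}.$$

On $I$, the input is within $C\lambda^r=C\delta\le c\sigma$ of a Taylor polynomial $P$ of degree less than $r$. The set $\{\tau\in I:|P(\tau)-u_a|\le3c\sigma\}$ contains $\mathcal T$ and is a union of boundedly many intervals. On each of them, $|u-u_a|\le4c\sigma$.

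Take one of these intervals that meets $\mathcal T$. Throughout it, Gronwall's inequality gives $|x-x_a|\le C(\delta+\lambda\sigma)\le c\sigma$. Hence $|\dot x-f(a)|\le5Lc\sigma\le\sigma/10$. The component of $x$ in the direction of $f(a)$ therefore increases at rate at least $\sigma/10$. So the interval meets $\mathcal T$ in a set of measure at most $C\delta/\sigma$. ∎

We can now bound the error of the scheme.

**Theorem 3.4.** *For $m\in\{1,2\}$, Algorithm 1 satisfies*
$$\sup_{f\in\mathcal C}\mathbb E\|\hat{\mathcal F}-\mathcal F_f\|_r\le C(\log^4N/N)^{s/(2s+D)}.$$

*Proof.* Since $\mathcal E(\mathbf 1_a)\le C/\delta$, Lemma 3.2 and a union bound give
$$\max_{a\in\mathcal G}|\hat g(a)-g(a)|\le C\delta^s\sqrt{\lambda/\delta}\le C\delta^{s-1/2}\tag{15}$$
with probability at least $1-1/N$. On this event, $\hat f=b+\mathcal I_\delta g+\mathcal I_\delta(\hat g-g)$ has Lipschitz constant at most $C$ on $Q_1$. We show that, with probability at least $1-C/N$,
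$$\sup_{\gamma,\ t\le T}\Big|\int_0^t(\hat f-f)(\gamma(\tau))\,d\tau\Big|\le C\delta^s,\tag{16}$$
where $\gamma$ ranges over the test curves. For $r\le1$ we have $\lambda=\delta$, and (16) follows from (1) and the first inequality in (15).

Let $r>1$, and put $\mathcal N=\mathcal S-\mathbb E\mathcal S$. Define
$$\mu^{\gamma,I}(\{a\})=\int_I\beta\big((\gamma(\tau)-a)/\delta\big)\,d\tau .$$
By linearity, (1) and the bias bound,
$$\int_I(\hat f-f)(\gamma(\tau))\,d\tau=\mathcal N(\mu^{\gamma,I})+O(|I|\delta^s).\tag{17}$$

Consider the $O(\delta^{-2})$ intervals $I\subset[0,T]$ with endpoints in $\delta\mathbb Z$ and length at most $\lambda$. For each $j\ge0$, the test curves restricted to $I$ have a $2^{-j}\delta$-net in the sup norm, made of test curves, with log-cardinality at most $C2^{j/r}\log N$.

To see this, let $\tau_0$ be the left endpoint of $I$, and write $u=P+\delta\,\tilde u((\cdot-\tau_0)/\lambda)$ with $P$ the Taylor polynomial. The function $\tilde u$ lies in a fixed $C^r$ ball on an interval of length at most one. Such a ball has entropy $O(2^{j/r})$ at radius $c2^{-j}$ (Kolmogorov and Tikhomirov, 1959). The coefficients of $P$ and the state $x(\tau_0)$ add $O(j+\log N)$. Finally, $x|_I$ is a Lipschitz function of $x(\tau_0)$ and $u|_I$.

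Let $\gamma_j$ be a point of the $j$th net nearest to $\gamma$. Take $C_1$ larger than four plus the radius of the support of $\beta$. Then, as measures,
$$|\mu^{\gamma_0,I}|\le C\bar\mu^{\gamma_0,I},\qquad|\mu^{\gamma_j,I}-\mu^{\gamma_{j-1},I}|\le C2^{-j}\bar\mu^{\gamma_j,I}.$$
By Lemma 3.3, the measure at level $j$ has total variation at most $C2^{-j}\lambda$ and satisfies $\mathcal E\le C4^{-j}\lambda$.

Apply (13) to all these measures with $t=C_32^{j/r}$. For large $C_3$, the failure probabilities sum to at most $1/N$ over all intervals, levels and pairs of net points. Outside the failure event, telescoping gives
$$|\mathcal N(\mu^{\gamma,I})|\le C\lambda\delta^s\sum_{j\ge0}2^{-j(1-1/r)}\le C\lambda\delta^s$$
for all $\gamma$ and all these intervals.

Each $[0,t]$ splits into at most $C/\lambda$ such intervals and a remainder of length at most $\delta$. By (15), the remainder contributes $O(\delta^{s+1/2})$. Summing (17) proves (16).

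Now let $\hat x$ solve the system with field $\hat f$, from the same initial state and with the same input as $\gamma=(x,u)$. As long as $(\hat x,u)$ stays in $Q_1$,
$$|\hat x(t)-x(t)|\le C\int_0^t|\hat x-x|\,d\tau+C\delta^s .$$
Gronwall's inequality gives $|\hat x-x|\le C\delta^s$, which also shows that $(\hat x,u)$ never leaves $Q_1$. The projection does not increase the error. The exceptional events, including that of Lemma 2.2, have total probability at most $C/N\le\delta^s$, and the loss is bounded on them. ∎

*Remark.* With two sensors and $r\le1$, (15) shows that the vector field itself is learned uniformly on $Q_1$ with exponent $s/(2s+d+1)$. For a scalar input this is $s/(2s+n+2)$, the exponent for an autonomous system with the same state dimension and no input.

## 4. Lower Bound for Arbitrary Learning Schemes

We construct many systems that test inputs separate but training data do not. They are changes of variable of a constant flow. Schötz and Siebel (2024) use a related device for a noise-free lower bound.

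In this section $\delta$ is a small parameter to be chosen, and $\lambda=C_0\delta^\alpha$ for a large constant $C_0$. Write $x=(x_1,x')$, and let $e_1$ be the first coordinate vector in either $\mathbb R^n$ or $\mathbb R^p$. Put $v_0=1/(4+4T)$. A *line* is a triple $q=(y,\bar u,v)\in\mathbb R^{n-1}\times\mathbb R^p\times\mathbb R^p$ with
$$|y|\le1,\qquad|\bar u|\le1/4,\qquad|v-v_0e_1|\le v_0/2 .$$
When $n=1$, the variables $x'$ and $y$ are absent.

Let $\phi$ be as in Lemma 2.1. Let $\psi(x',u)$ be smooth, supported in the unit ball, and equal to $u_1$ near the origin. For integers $0\le l<\lfloor T/\lambda\rfloor$, put
$$\Psi_{q,l}(x,u)=c_*\delta^{s+1}\,\phi\Big(\frac{x_1}\lambda-l\Big)\,\psi\Big(\frac{x'-y}\delta,\frac{u-\bar u-vx_1}\delta\Big).$$
Let $\mathcal Q$ be a set of lines with a common slope $v$ and with $4\delta$-separated pairs $(y,\bar u)$. Let $\mathcal K$ be the resulting set of indices $k=(q,l)$. For $\epsilon\in\{0,1\}^{\mathcal K}$, define
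$$\Psi_\epsilon=\sum_k\epsilon_k\Psi_k,\qquad f_\epsilon=\frac{e_1}{1+\partial_{x_1}\Psi_\epsilon}.$$
The $\Psi_k$ have disjoint supports, and the derivatives of order $j$ of $\partial_{x_1}\Psi_\epsilon$ are $O(c_*\delta^{s-j})$. For small $c_*$ we therefore have $f_\epsilon\in\mathcal C$ and $|f_\epsilon-e_1|\le C\delta^s$.

**Lemma 4.1.** *If $\epsilon$ and $\epsilon'$ differ in $H$ coordinates, then $\|\mathcal F_{f_\epsilon}-\mathcal F_{f_{\epsilon'}}\|_r\ge c\delta^sH/|\mathcal K|$.*

*Proof.* Let $H\ge1$. Some line $q$ has a set $\mathcal A$ of at least $H/(2|\mathcal Q|)$ indices $l$ on which $\epsilon_{q,l}-\epsilon'_{q,l}$ takes the same nonzero value. Choose $\tilde\phi\in C_c^\infty(0,1)$ with values in $[0,1]$ and equal to one on $[1/3,2/3]$. Start at $x_0=(0,y)$ and apply
$$u(t)=\bar u+vt+2\delta e_1\sum_{l\notin\mathcal A}\tilde\phi(t/\lambda-l).$$
The last term has $C^{1/\alpha}$ norm $O(C_0^{-1/\alpha})$, so $u\in\mathcal V_r$ for large $C_0$.

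The curve $(t,y,u(t))$ runs along the axis of each bump indexed by $\mathcal A$ and misses every other bump. On that axis, $\partial_{x_1}\Psi_{q,l}=-c_*v_1\delta^s\phi(t/\lambda-l)$. The true trajectory is within $C\delta^s$ of this curve, and $\partial_{x_1}\Psi_\epsilon$ has Lipschitz constant $O(\delta^{s-1})$. Hence
$$x_1(T)=T+c_*v_1\delta^s\lambda\sum_{l\in\mathcal A}\epsilon_{q,l}+O(\delta^{2s-1}).$$
Subtract the same formula for $\epsilon'$. The claim follows because $v_1\ge v_0/2$, $\delta^{s-1}=o(\lambda)$ and $|\mathcal K|\asymp|\mathcal Q|/\lambda$. ∎

Let $\epsilon^k$ be $\epsilon$ with coordinate $k$ flipped. For a given experiment, let $\Delta_k$ be the distance between its noiseless responses under $f_\epsilon$ and $f_{\epsilon^k}$.

**Lemma 4.2.** *For every input, $\Delta_k\le C\delta^s\tau_k$, where $\tau_k$ is the time that the $f_\epsilon$-curve spends in $\operatorname{supp}\Psi_k$. For a constant input, $\Delta_k\le C\delta^{s+1}$, and $\Delta_k=0$ unless an endpoint of that curve lies in $\operatorname{supp}\Psi_k$.*

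*Proof.* The first claim is Gronwall's inequality. For a constant input, $x_1+\Psi_\epsilon(x,u)$ increases at unit rate. So $x_1(h)$ solves
$$x_1(h)+\Psi_\epsilon(x_1(h),x',u)=x_1(0)+\Psi_\epsilon(x(0),u)+h .$$
The solution is unique, since the left side is increasing in $x_1(h)$. It lies within $C\delta^{s+1}$ of $x_1(0)+h$ for every $\epsilon$. If $\Psi_k$ vanishes at both endpoints, the same number solves the equation for $\epsilon^k$. ∎

The following theorem is our main result.

**Theorem 4.3.** *Let $n,p\ge1$, $s\ge3$, $r\ge0$ and $1\le m\le\infty$. Let $D=n+p+1/\max(r,1)+\mathbf 1_{m=1}$. For all sufficiently large $N$,*
$$c\,(N\log N)^{-s/(2s+D)}\le R_N(m)\le C\,(\log^4N/N)^{s/(2s+D)}.$$
*If $r\le1$, then moreover $R_N(m)\ge R_N^{\rm ad}(m)\ge cN^{-s/(2s+D)}$.*

*Proof.* The upper bound is Theorem 3.4, since ramps are allowed for every $m\ge2$.

For the lower bound, fix a design and let $P_\epsilon$ be the law of the data under $f_\epsilon$. We use Assouad's argument (see Tsybakov, 2009). Suppose that for every $\epsilon$,
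$$\frac1{|\mathcal K|}\sum_k\mathrm{KL}(P_\epsilon,P_{\epsilon^k})\le\frac12.\tag{18}$$
By Pinsker's and Jensen's inequalities, the average total variation distance between neighbors is at most $1/2$. Under the uniform prior, any estimator of $\epsilon$ then makes at least $|\mathcal K|/4$ errors in expectation. Apply this to the $\epsilon$ whose solution operator is nearest to $\hat{\mathcal F}$. Lemma 4.1 shows that the maximal risk is at least $c\delta^s$.

It remains to choose $\mathcal Q$ and $\delta$ so that (18) holds. The chain rule gives, also for adaptive designs,
$$\mathrm{KL}(P_\epsilon,P_{\epsilon^k})\le C\sum_{i=1}^N\mathbb E_\epsilon\Delta_{i,k}^2 .$$

**The case $r\le1$, with an adaptive design.** Here $\lambda\asymp\delta$. Take $|\mathcal Q|\asymp\delta^{1-d}$, so that $|\mathcal K|\asymp\delta^{-d}$. Since $\dot x_1\ge1/2$, every experiment has $\tau_k\le C\delta$, and also $\sum_k\tau_k\le T$. Lemma 4.2 gives $\sum_k\Delta_k^2\le C\delta^{2s+1}$ for any input, and $\sum_k\Delta_k^2\le C\delta^{2s+2}$ for a constant input. The left side of (18) is thus at most $CN\delta^{2s+D}$. Take $\delta=cN^{-1/(2s+D)}$.

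**The case $r>1$, with a design fixed in advance.** We use a single line that the design observes poorly. Then $|\mathcal K|\asymp1/\lambda$. Let
$$\mathcal U_q=\{(x,u):|x'-y|\le\delta,\ |u-\bar u-vx_1|\le2\delta\}.$$
Let $z_i(t)$ be the state–input curve of experiment $i$ under the constant field $e_1$. Whenever the $f_\epsilon$-curve lies in the support of some $\Psi_{q,l}$, we have $z_i(t)\in\mathcal U_q$. The law of $z_i$ depends on neither $\epsilon$ nor $q$.

Draw $q$ uniformly among all lines. For fixed $t$, the probability that $z_i(t)\in\mathcal U_q$ is at most $C\delta^{d-1}$, even conditionally on $v$. If also $z_i(t')\in\mathcal U_q$, then $|u_i(t)-u_i(t')-v(t-t')|\le4\delta$. Hence
$$\mathbb P_q\big(z_i(t)\in\mathcal U_q,\ z_i(t')\in\mathcal U_q\big)\le C\delta^{d-1}\min\Big(1,\frac\delta{|t-t'|}\Big).$$
Integrating in $t$ and $t'$ shows that the squared time spent by $z_i$ in $\mathcal U_q$ has mean at most $C\delta^d\log(1/\delta)$. This squared time bounds $\sum_k\tau_k^2$ for every $\epsilon$. So there is a line for which the left side of (18) is at most
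$$C\lambda N\delta^{2s+d}\log(1/\delta)\qquad\text{for every }\epsilon .$$

For constant inputs, choose instead a line for which the expected number of endpoints of the curves $z_i$ in $\mathcal U_q$ is at most $CN\delta^{d-1}$. By Lemma 4.2, the left side of (18) is then at most $C\lambda N\delta^{2s+d+1}$.

In both situations, $\delta=c(N\log N)^{-1/(2s+D)}$ gives (18). ∎

## 5. Discussion

*Choice of sensors.* Uniform accuracy $e$ requires $e^{-2-D/s}$ experiments, up to logarithms. Training with one sensor therefore costs an extra factor $e^{-1/s}$ in data, whatever the architecture. Switching between a bounded number of constant levels within each experiment does not help. Lemma 4.2 extends to that case when the switching points are counted as endpoints.

*Partitions and long horizons.* Lin, Moya and Zhang (2022) observe that their recursive network fails at a very small step size. Algorithm 1 returns the flow of a single vector field, so composing its local solution operators gives the same trajectory on every partition.

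Our constants depend on $T$, but contraction makes the bound uniform in time. Suppose the input lies in $\mathcal V_r$ on each window of length $T$, and the true time-$T$ map contracts initial states by a factor $1/2$. Suppose also that $|x(kT)|\le L-1$ for all $k$. If the loss is $e\le1/2$, the errors at times $kT$ satisfy $e_{k+1}\le e+e_k/2$. They never exceed $2e$.

*Limitations.* The upper and lower bounds differ by logarithms, and the upper bound needs $s\ge3$. For $r>1$, we do not know whether adaptive experiments improve the exponent. The model assumes that initial states can be set exactly and that the full terminal state is measured. The training ramps have bounded amplitude, but the shortest have slopes of order $1/\delta$. Finally, Algorithm 1 is an explicit estimator, and we do not prove that a network trained by least squares attains its rate.

## 6. Conclusion

We found the minimax exponent for learning the solution operator of a smooth nonlinear control system from noisy one-step data, uniformly over an infinite-dimensional class of inputs. The exponent improves between one sensor and two, and does not improve after that. Constant training inputs lose a polynomial factor, while ramps of varying duration are as informative as arbitrary waveforms, up to logarithms.
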